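# Reducing the Support of a Discrete Measure in $\tilde O(n^{1/3})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure with $N$ atoms can be replaced by one on at most $n+1$ of these atoms without changing the means of $n$ given functions. The randomized algorithms of Cosentino, Oberhauser and Abate do this in $\tau$ rounds of linear algebra, but their worst-case bound on $\tau$ is exponential in $n$. Deterministic methods use about $n\log(N/n)$ rounds. We give a Las Vegas algorithm with $\mathbb E[\tau]=\tilde O(n^{1/3})$ on every input. The reduction is exact, and the bound depends neither on $N$ nor on a condition number. The expected work is $O(Nn)+n^{O(1)}$.

## 1 Introduction

Many computations use a large discrete measure only through a few of its moments. For such computations almost all of the atoms are redundant.

**Theorem 1 (Tchakaloff [1]).** *For a probability measure $\mu$ with $N$ atoms and real functions $f_1,\dots,f_n$, some probability measure $\hat\mu$ on at most $n+1$ of these atoms satisfies $\mathbb E_{\hat\mu}f_i=\mathbb E_\mu f_i$ for every $i$.*

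Computing $\hat\mu$ is called recombination. We ask how many steps of this computation must be carried out one after another.

**Related work.** Cosentino, Oberhauser and Abate [2, Theorem 3] characterize solutions through negative cones and search for one at random. Their first algorithm costs $\tau\cdot O(n^3+Nn^2)$, where the number of rounds has the worst-case bound $\mathbb E[\tau]\le\binom Nn/n$ [2, Corollary 1, Proposition 1]. For their greedy algorithm they bound $\tau$ when $n=2$, and raise the question of a bound $\tau\le f(n)$ in higher dimensions.

Deterministic methods use a ratio test to remove one atom [3, 7] or one group of atoms [4, 5, 6]. The method of [5] costs $O(Nn+n^3\log(N/n))$. Each ratio test needs the outcome of the previous one, so even with grouping there are about $n\log(N/n)$ consecutive tests. Interior point methods solve the associated linear program to accuracy $\varepsilon$ in $\tilde O(\sqrt n\log(1/\varepsilon))$ iterations [8], but the accuracy needed to identify an exact solution depends on the data. Random sampling gives exact positive rules with more than $n+1$ atoms [9, 10]. We know of no published algorithm for exact recombination with polynomial work and $o(n)$ rounds on all inputs.

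**Contribution.** As in [2], we count operations on real numbers. A *round* is a bounded number of layers, each consisting of independent operations from the following list:

- scalar arithmetic, square roots, comparisons, and uniform or Gaussian draws;
- sums, prefix sums and minima of arrays, and draws from a probability vector;
- matrix products, inverses and kernel bases.

One iteration of either algorithm in [2] is a round. Least squares, orthogonal projections and orthonormal bases take $O(1)$ rounds. *Work* is the total number of scalar operations. On data of size $s$, a round can be executed in parallel depth $O(\log^2s)$ with polynomial work [16, 17]. The notation $\tilde O$ hides powers of the logarithm of its argument.

**Theorem 2.** *Let $n\ge2$. Given the weights of $\mu$ and the values of $f_1,\dots,f_n$ at its atoms, a Las Vegas algorithm computes a measure $\hat\mu$ as in Theorem 1 in $\tau$ rounds, where*
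$$\mathbb E[\tau]=\tilde O(n^{1/3}).$$
*Its expected work is $O(Nn)+n^{O(1)}$ and its expected parallel depth is $O(\log N)+\tilde O(n^{1/3})$. No distributional or general position assumption is needed.*

The main new step finds, in any polytope, an affine section with many wide facets that serve as coordinates. We then pass to a subspace on which the critical constraints involve only two variables each, and make many of them tight at once.

Several ingredients are borrowed. Random moves in a subspace with some directions frozen are central to algorithmic discrepancy theory [11]. Conditioning to remove correlations goes back to pinning and localization arguments [12]. We select columns in the manner of restricted invertibility [13]. The greedy step adapts Luby's independent set algorithm [14], and sampling variables to shorten constraints is used for hypergraphs in [15].

**Outline.** Section 2 restates the problem for polytopes. Section 3 constructs the wide facets, and Section 4 gives the algorithm and its complexity. The appendices contain the proofs of the lemmas and propositions.

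## 2 Polytopes and a naive algorithm

**Background.** Put $d=n+1$ and $\phi=(1,f_1,\dots,f_n)$. For a measure with $m$ atoms $x_j$, the weights $w\ge0$ with $\sum_jw_j\phi(x_j)=\mathbb E_\mu\phi$ form a polytope. A kernel basis describes it by $m$ inequalities, and $\mu$ is one of its points. At a vertex, the vectors $\phi(x_j)$ with $w_j>0$ are linearly independent, so there are at most $d$ of them. Theorem 2 will follow from a statement about arbitrary polytopes.

**Theorem 3.** *Given a bounded polyhedron described by $m$ inequalities and a point in it, a Las Vegas algorithm finds a vertex in $\tilde O(m^{1/3})$ expected rounds and $m^{O(1)}$ expected work.*

**A naive algorithm.** Restrict to the affine subspace on which all currently tight inequalities stay tight, and call its dimension $k$. The current point is a vertex exactly when $k=0$. Otherwise a *ratio test* moves along any line in this subspace until another inequality becomes tight. This lowers $k$ by at least one. More generally, a feasible point with $r$ new linearly independent tight inequalities lowers $k$ by at least $r$.

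The naive algorithm handles bounded $m$. From now on $m$ exceeds a sufficiently large absolute constant, and
$$\ell=\log m,\qquad R=4\sqrt\ell .$$

**Normalization.** Put the origin at the current point and write the non-tight inequalities as $\langle h_j,x\rangle\le1$, $x\in\mathbb R^k$. The $h_j$ span $\mathbb R^k$ because the polytope is bounded. The John ellipsoid iteration [18, Theorem 3.2] finds, in $O(\ell)$ rounds, weights $\lambda_j\ge0$ with
$$\sum_j\lambda_j=k,\qquad h_j^\top\Big(\sum_i\lambda_ih_ih_i^\top\Big)^{-1}h_j\le2 .$$
After changing coordinates, rescaling and padding with zero vectors, the polytope is
$$P=\{x:\langle h_j,x\rangle\le R,\ j\le m\},\qquad \|h_j\|\le1,\qquad \sum_j\lambda_jh_jh_j^\top=\tfrac12I .$$
Write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $W\ominus U$ for the orthogonal complement of $U$ in $W$. Since $\sum_j\lambda_j\|\Pi_Wh_j\|^2=\frac12\dim W$,
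$$\max_j\|\Pi_Wh_j\|\ge\tfrac12\quad\text{whenever }\dim W\ge k/2. \tag{1}$$

## 3 Wide facets

The obstacle to hitting many facets at once is that inequalities can be arbitrarily close to one another. A move towards one facet may then change which of its neighbours is hit elsewhere. We therefore look for facets that tolerate sideways motion.

**Definition 1.** A *frame of size $q$* is an affine map $\zeta\mapsto o+B\zeta$ from $\mathbb R^q$ to $\mathbb R^k$ with the following properties. The point $o$ satisfies all inequalities strictly, so that they can be written as $\langle c_j,\zeta\rangle\le1$. Every basis vector $e_a$ occurs among the $c_j$. Finally, for all $j$ and $a$,
$$\|c_j\|\le\ell,\qquad \|c_j-c_{ja}e_a\|\le\ell\,(1-c_{ja}). \tag{2}$$

Thus each bound $\zeta_a\le1$ is an original inequality. The second condition in (2) says that its facet contains a ball of radius $1/\ell$ around $e_a$. Whether a map is a frame can be checked in one round.

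**Gaussian measures on facets.** A *slice* is a pair $(o,W)$ of a point and a subspace. It is *central* if $\dim W\ge k/2$ and $|\langle h_j,o\rangle|\le R/2$ for all $j$. Let $\mathcal N_W$ be the standard Gaussian measure on $W$, with density $\varphi_W$. If $\Pi_Wh_j\ne0$, put
$$F_j=\{x\in W:\ o+x\in P,\ \langle h_j,o+x\rangle=R\},\qquad \sigma_j=\frac1{\|\Pi_Wh_j\|}\int_{F_j}\varphi_W ,$$
where the integral is with respect to surface measure. Otherwise put $\sigma_j=0$.

For $\sigma_j>0$, let $\nu_j$ be the probability measure on $F_j$ with density proportional to $\varphi_W$. For a subspace $U\subset W$, let $\delta_j(U)$ be the total variation distance between $\mathcal N_U$ and the image of $\nu_j$ under $\Pi_U$. Our potential is
$$\Phi=\sum_j\sqrt{\sigma_j}.$$

**Lemma 1.** *A central slice has $m^{-37}\le\Phi\le m$. If $U\subset W$ and $u\sim\mathcal N_U$, the potential $\Phi'$ of $(o+u,\,W\ominus U)$ satisfies*
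$$\mathbb E\Phi'\le\sum_{j:\sigma_j>0}\sqrt{\sigma_j}\,\big(1-\tfrac12\delta_j(U)^2\big).$$

A facet of inverse polynomial measure can be thin in only $O(\ell)$ directions, and these directions can be computed.

**Lemma 2.** *For a central slice, $O(\ell)$ rounds and $m^{O(1)}$ work produce the following data with probability at least $1-1/m$. They consist of a probability vector $\pi$ with $\pi_j\le4\sqrt{\sigma_j}/\Phi$ and, for each $j$ in its support, a point $p_j\in F_j$ and a subspace $D_j\subset W$, such that:*

1. *$\|p_j\|=O(\sqrt\ell)$, and $p_j$ is within $1/m$ of the mean of $\nu_j$;*
2. *$\Pi_Wh_j\in D_j$ and $\dim D_j=O(\ell)$;*
3. *$\operatorname{Var}_{\nu_j}\langle v,x\rangle\le\|v\|^2/4$ for $v\in D_j$;*
4. *$p_j+v\in F_j$ for all $v\in W\ominus D_j$ with $\|v\|\le1/8$.*

Facets may share thin directions, and then they cannot be reached independently. By Lemma 1, fixing such a direction at a random value lowers $\Phi$. Since $\Phi$ has only a polynomial range, this cannot go on for long.

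> **Algorithm 1 (finding a frame).** Set $(o,W)=(0,\mathbb R^k)$ and $M=\lfloor k/\ell^9\rfloor$. Perform $T=\lceil\ell^7\rceil$ stages, giving up if the slice ceases to be central. In each stage:
> 1. Compute the data of Lemma 2 and draw $J_1,\dots,J_M$ independently from $\pi$.
> 2. Build a candidate from these facets as in Appendix A. Return it if it is a frame.
> 3. Let $U$ be the span of all $p_{J_i}$ and $D_{J_i}$. Draw $u\sim\mathcal N_U$ and pass to $(o+u,\,W\ominus U)$.

**Proposition 1.** *If $k\ge m^{1/3}\ell^{18}$, Algorithm 1 returns a frame of size at least $k/\ell^{10}$ with probability at least $1/4$. It uses $O(\ell^8)$ rounds and $m^{O(1)}$ work.*

## 4 A greedy algorithm on pairs

**Reduction to two dimensions.** Keep each coordinate of a frame with probability about $m^{-1/3}$. Typically no inequality then depends strongly on three kept coordinates. Those that depend strongly on at most one are controlled by (2). About $m^{1/3}$ inequalities depend strongly on two. These are few enough that their dependence on all other kept coordinates can be cancelled exactly.

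Put $\beta=1/(4\ell)$. A *pair inequality* is a linear inequality in two variables $y_a,y_b$ that holds on both $[-\beta,1]\times[-\beta,\beta]$ and $[-\beta,\beta]\times[-\beta,1]$.

**Proposition 2.** *Suppose a frame of size $q\ge m^{1/3}\ell^8$ is given. With probability at least $0.9$, $O(1)$ rounds and $m^{O(1)}$ work produce a set $A$ of at least $q/(20\ell^6m^{1/3})$ coordinates and vectors $(v_a)_{a\in A}$ with the following properties. Under the substitution $\zeta=\sum_ay_av_a$ we have $\zeta_a=y_a$ for $a\in A$. Moreover, for each $j$, either*

1. *inequality $j$ is a pair inequality, or*
2. *there is $\kappa_j\in\mathbb R^A$ such that inequality $j$ holds for all $y\in[-\beta,1]^A$ with $|\langle\kappa_j,y\rangle|\le3\sqrt\ell\,\|\kappa_j\|$.*

**The greedy step.** For $s\in[-\beta,1]$, let $\psi_{ab}(s)$ be the largest $t\le1$ such that $(y_a,y_b)=(s,t)$ satisfies all pair inequalities on $\{a,b\}$. Then $\psi_{ab}(s)\ge\beta$. Each unfixed variable has a cap $\bar y_a$. Two unfixed variables $a,b$ *conflict* if $(\bar y_a,\bar y_b)$ violates one of their pair inequalities.

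> **Algorithm 2 (greedy rounding).** Set all caps to $1$. For $\Delta=2^{\lceil\log_2m\rceil},\dots,2,1,\frac12$, repeat $\lceil60\ell/\beta\rceil$ times:
> 1. Mark each unfixed variable independently with probability $1/(2\Delta)$.
> 2. Fix each marked $a$ that conflicts with no marked variable. Set $y_a=\bar y_a$ with probability $\beta/(\beta+\bar y_a)$, and $y_a=-\beta$ otherwise.
> 3. For every newly fixed $a$ and unfixed $b$, replace $\bar y_b$ by $\min(\bar y_b,\psi_{ab}(y_a))$.
>
> Set any remaining variables to $0$.

The value chosen in step 2 has mean zero. This takes care of the inequalities of the second kind in Proposition 2.

**Proposition 3.** *On at most $m$ variables and $m$ pair inequalities, Algorithm 2 uses $O(\ell^3)$ rounds and returns $y\in[-\beta,1]^A$ satisfying all pair inequalities. For every fixed $\kappa$,*
$$\mathbb P\big(|\langle\kappa,y\rangle|>3\sqrt\ell\,\|\kappa\|\big)\le2m^{-4}.$$
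*With probability at least $\beta/6$, the pair inequalities and the bounds $y_a\le1$ include at least $\beta|A|/6$ linearly independent ones that are tight at $y$.*

**Complexity.** We can now combine the three propositions.

*Proof of Theorem 3.* Repeat the following phase until $k=0$. If $k\ge m^{1/3}\ell^{18}$, normalize and apply Propositions 1, 2 and 3 in turn, abandoning the attempt if an operation is undefined. If the resulting point lies in $P$, move to it and update $k$. In every case, finish the phase with one ratio test if $k>0$.

Feasibility is always maintained and every phase lowers $k$, so the algorithm ends at a vertex. A phase takes $O(\ell^8)$ rounds and polynomial work.

Suppose $k\ge m^{1/3}\ell^{18}$. With probability at least
$$\tfrac14\cdot0.9\cdot(\beta/6-2m^{-3})\ge\ell^{-2},$$
the proposed point is feasible and the number of new independent tight inequalities is at least
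$$\frac\beta6\cdot\frac{k}{20\ell^{16}m^{1/3}}\ge\frac{k}{\ell^{18}m^{1/3}}.$$
Independence as functions of $y$ implies independence of the normals $h_j$, so $k$ drops by at least this amount. After $O(m^{1/3}\ell^{19})$ such successes, $k<m^{1/3}\ell^{18}$, and the ratio tests finish the job. The expected number of rounds is $O(m^{1/3}\ell^{29})$. ∎

**Divide and conquer.** One sampling step removes the dependence on $N$. It combines $\ell_1$ conditioning by heavy-tailed variables, as in [19], with a least squares correction of the weights, as in [9]. A much smaller sample suffices if one solves a linear program [10], but we need a constant number of rounds.

**Lemma 3.** *Given nonzero $u_1,\dots,u_K\in\mathbb R^d$, one can find $\alpha\ge0$ with $O(d^{12})$ nonzero entries and $\sum_i\alpha_iu_i=\sum_iu_i$. In expectation this takes $O(1)$ rounds, $O(Kd^2)+d^{O(1)}$ work and $O(\log K+\log^2d)$ depth.*

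*Proof of Theorem 2.* Associate with a group of atoms the vector $u=\sum_{x\text{ in the group}}\mu(x)\phi(x)$. If $\alpha\ge0$ and $\sum_i\alpha_iu_i=\sum_iu_i$, multiplying the weights in group $i$ by $\alpha_i$ preserves the total mass and all $n$ means.

First form $\lceil N/d\rceil$ groups of at most $d$ atoms and apply Lemma 3. This costs $O(Nd)+d^{O(1)}$ work and leaves $O(d^{13})$ atoms.

Next use the grouping of [4]. While $N'>4d$ atoms remain, split them into $4d$ nearly equal groups. Apply Theorem 3 to the polytope $\{\alpha\ge0:\sum_i\alpha_iu_i=\sum_iu_i\}$, starting from the all-ones vector. At most $d$ groups survive, and they contain at most $d\lceil N'/(4d)\rceil\le N'/2$ atoms. After $O(\log d)$ repetitions, one last application to the individual atoms gives $\hat\mu$. All rounds after Lemma 3 act on data of size $d^{O(1)}$, which gives the work and depth bounds. ∎

**Limitations.** The result is asymptotic, and we report no experiments. The logarithmic factors are large, as is the exponent in $n^{O(1)}$. The work matches the input size only when $N$ exceeds a large power of $n$. We do not analyse bit lengths or floating point stability. The bound on $\tau$ concerns the algorithm given here, and does not bound the greedy algorithm of [2].

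## 5 Summary

Exact recombination to $n+1$ atoms can be done in $\tilde O(n^{1/3})$ expected rounds with polynomial work, for any number and configuration of atoms. Random slicing produces many wide facets. Sampling their coordinates leaves only pairwise conflicts, which a parallel greedy rule resolves. We do not know whether polylogarithmically many rounds suffice.

## A Properties of Algorithm 1

We use four known facts.

- **(F1)** A polyhedron of standard Gaussian measure $s$ has Gaussian surface area at least $\sqrt{2/\pi}\min(s,1-s)$ [20].
- **(F2)** A standard Gaussian conditioned on a convex set has covariance at most $I$, and its marginals are log-concave [21].
- **(F3)** A nonnegative log-concave variable $\xi$ satisfies $\mathbb E\xi^r\le r!\,(\mathbb E\xi)^r$ for integers $r\ge1$ [22]. In particular, its standard deviation is at most its mean. Conditioning on the sign shows that centred log-concave variables of variance one have bounded fourth moment.
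- **(F4)** Let $X_i$ be independent positive semidefinite matrices of size at most $m$, with $\|X_i\|\le r$ and $\|\sum\mathbb EX_i\|\le s$. Then $\mathbb P(\|\sum X_i\|\ge t)\le m(es/t)^{t/r}$ for $t\ge s$ [23].

**Proof of Lemma 1.** Let $\Pi_Wh_j\neq0$, and put $b_j=R-\langle h_j,o\rangle\ge R/2$ and $t_j=b_j/\|\Pi_Wh_j\|$. Then
$$\sigma_j=\frac{t_je^{-t_j^2/2}}{b_j\sqrt{2\pi}}\;\chi_j , \tag{3}$$
where $\chi_j$ is the probability of $F_j$ under $\mathcal N_W$ conditioned on the hyperplane of $F_j$. Both factors are at most one, so $\Phi\le m$.

For $g\sim\mathcal N_W$, a union bound gives $\mathbb P(o+g\notin P)\le me^{-R^2/8}=1/m$. By (1), this probability is also at least $\mathbb P(N(0,1)>3R)\ge m^{-73}$. The sets $F_j$ cover the boundary of $(P-o)\cap W$, and $\|\Pi_Wh_j\|\le1$. Hence (F1) gives $\sum_j\sigma_j\ge m^{-74}$, and so $\Phi\ge m^{-37}$.

Let $\sigma_j'(u)$ denote the value in the new slice. If $\sigma_j=0$, then $\sigma'_j=0$ almost surely, so assume $\sigma_j>0$. When $\Pi_{W\ominus U}h_j\ne0$, Fubini's theorem shows that $\sigma_j'(u)/\sigma_j$ is the density of the projected measure $\nu_j$ with respect to $\mathcal N_U$. Two probability densities at total variation distance $\delta$ satisfy $\int\sqrt{fg}\le\sqrt{1-\delta^2}\le1-\delta^2/2$. Therefore
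$$\mathbb E\sqrt{\sigma_j'}\le\sqrt{\sigma_j}\,\big(1-\tfrac12\delta_j(U)^2\big).$$
When $\Pi_{W\ominus U}h_j=0$, the left side is zero. Summing over $j$ finishes the proof. ∎

**Proof of Lemma 2.** All facets are treated simultaneously.

*The probabilities.* Discard $j$ if $\Pi_Wh_j=0$ or $t_j^2>200\ell$. For each other $j$, draw polynomially many points from the Gaussian conditioned on its hyperplane, and accept those in $F_j$. This estimates $\chi_j$ to additive error $m^{-81}$. Repeated squaring approximates the first factor of (3) within a factor $1.1$. Keep $j$ if the resulting estimate $\hat\sigma_j$ is at least $m^{-79}$.

Kept estimates are correct within a factor two. Discarded indices have $\sigma_j\le m^{-78}$, so together they contribute at most $m^{-38}\le\Phi/2$ to the potential. Taking $\pi_j\propto\sqrt{\hat\sigma_j}$ on the kept indices gives $\pi_j\le4\sqrt{\sigma_j}/\Phi$.

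*The shape of a kept facet.* Let $\bar p$ be the mean of $\nu_j$. Let $\Sigma$ be its covariance on $H=W\cap h_j^\perp$, with eigenvalues $s_i$. Let $x^0$ be the point of the hyperplane nearest to the origin, so $\|x^0\|=t_j=O(\sqrt\ell)$.

The relative entropy of $\nu_j$ with respect to the Gaussian on the hyperplane is $\log(1/\chi_j)=O(\ell)$. Gaussians maximize entropy for a given covariance, so
$$\|\bar p-x^0\|^2+\sum_i(s_i-1-\log s_i)=O(\ell).$$
Thus $\|\bar p\|=O(\sqrt\ell)$, all $s_i\ge m^{-O(1)}$, and only $O(\ell)$ of them are at most $1/4$.

The slack of any inequality is nonnegative and log-concave under $\nu_j$. By (F3) its mean is at least its standard deviation, which gives
$$\bar p+v\in F_j\quad\text{whenever }v\in H,\ v^\top\Sigma^{-1}v\le1. \tag{4}$$

*Estimation.* The accepted points are independent samples from $\nu_j$. Let $p_j$ and $\hat\Sigma$ be their empirical mean and covariance. The point $p_j$ lies exactly in $F_j$. Apply Chebyshev's inequality in coordinates where $\Sigma=I$, using (F3). A large enough polynomial sample ensures, except with probability $m^{-4}$, the accuracy for $\chi_j$ used above together with
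$$\|\Sigma^{-1/2}(p_j-\bar p)\|\le1/m,\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma .$$
With (F2), this proves item 1.

*Thin directions.* Draw $\vartheta$ uniformly from $[1/20,1/10]$. Let $D^*$ be the spectral subspace of $\hat\Sigma$ for eigenvalues below $\vartheta$. Then $v^\top\Sigma v\le\|v\|^2/5$ on $D^*$, and $v^\top\Sigma^{-1}v\le40\|v\|^2$ on $H\ominus D^*$.

Except with probability $O(m^{-4})$, the threshold $\vartheta$ is at distance at least $m^{-5}$ from the spectrum. In that case, for $r=\lceil7\log_2m\rceil$, the matrix $(I+(\hat\Sigma/\vartheta)^{2^r})^{-1}$ is within $e^{-m}$ of $\Pi_{D^*}$. It takes $O(\ell)$ rounds to compute, and its trace determines $\dim D^*$.

Apply this matrix to $\dim D^*$ independent Gaussian vectors and call their span $D$. A square Gaussian matrix of size at most $m$ has smallest singular value at least $m^{-6}$, except with probability $O(m^{-4})$. Hence $\|\Pi_D-\Pi_{D^*}\|\le e^{-m/2}$. Since $\|\Sigma^{-1}\|\le m^{O(1)}$, the two quadratic bounds hold for $D$ with constants $1/4$ and $49$.

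Set $D_j=D\oplus\mathbb R\,\Pi_Wh_j$. Item 3 holds because $\langle h_j,x\rangle$ is constant on $F_j$. Item 2 follows from the eigenvalue count and the min-max principle. Item 4 follows from (4), as $7/8+1/m\le1$. A union bound over $j$ completes the proof. ∎

**Proof of Proposition 1.** For the analysis, let the stages continue even after a frame is found.

*Step 1: some stage is quiet.* Consider a stage with a central slice and correct data. Call it *quiet* if $\mathbb E\,\delta_J(U)^2\le\ell^{-5}$. Here the expectation is over $J_1,\dots,J_M$ and an independent $J\sim\pi$, so quietness is determined before the indices are drawn.

By Lemmas 1 and 2, a stage that is not quiet has $\mathbb E\Phi'\le(1-\ell^{-5}/8)\Phi$. Let $\mathcal E$ be the event that all $T$ stages are central, have correct data and are not quiet. The final potential satisfies
$$\mathbb E[\Phi_T\mathbf 1_{\mathcal E}]\le m\,e^{-\ell^2/8}.$$
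So the probability that $\mathcal E$ holds and the final slice is central is at most $m^{38}e^{-\ell^2/8}=o(1)$.

Incorrect data occur with probability at most $T/m$. While the data are correct, the stages remove $O(TM\ell)\le k/2$ dimensions in total. The subspaces $U$ of different stages are orthogonal. Hence $\langle h_j,o\rangle$ is a martingale with conditionally Gaussian increments of total variance at most one. The probability that one of these $m$ martingales ever exceeds $R/2$ in absolute value is at most $2me^{-R^2/8}=2/m$.

A quiet stage is therefore reached with probability $1-o(1)$. Condition on the first one.

*Step 2: separating the facets.* Abbreviate $p_{J_i},D_{J_i}$ to $p_i,D_i$. Let $U_i$ be the span of the $p_{i'}$ and $D_{i'}$ with $i'\ne i$. It is independent of $J_i$. Passing to a smaller subspace cannot increase total variation distance, so $\mathbb E\,\delta_{J_i}(U_i)^2\le\ell^{-5}$. Two applications of Markov's inequality show that, with probability at least $1/2$, at least $M/2$ indices satisfy
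$$\delta_{J_i}(U_i)\le\delta:=2\ell^{-5/2}.$$

Take such an $i$ and a unit vector $u\in U_i$. For $x\sim\nu_{J_i}$, the variable $\xi=\langle u,x\rangle$ has variance at most one by (F2). It can be coupled with a standard normal $g$ so that $\mathbb P(\xi\ne g)\le\delta$. Writing $b=\mathbb E\xi=\mathbb E[(\xi-g)\mathbf 1_{\xi\ne g}]$, Cauchy–Schwarz gives $|b|\le|b|\delta+2\sqrt\delta$. Thus $|b|\le4\sqrt\delta$. As $u$ was arbitrary, item 1 of Lemma 2 gives
$$\|\Pi_{U_i}p_i\|\le5\sqrt\delta .$$
Also,
$$\operatorname{Var}\xi\ge\mathbb E[(g-b)^2\mathbf 1_{\xi=g}]\ge1-O(\sqrt\delta)\ge9/16 .$$
Split $u$ into its components in $D_i$ and $W\ominus D_i$. The triangle inequality for standard deviations, with item 3 and (F2), yields $3/4\le1/2+\|\Pi_{W\ominus D_i}u\|$.

It follows that $\Pi_{U_i}:W\ominus D_i\to U_i$ has a right inverse of norm at most $4$. Since $20\sqrt\delta\le1/\ell$, there is a vector $z_i$ with
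$$z_i\in W\ominus D_i,\qquad \|z_i\|\le1/\ell,\qquad x_i:=p_i-z_i\perp U_i. \tag{5}$$
The algorithm seeks $z_i$ by least squares and retains exactly the indices for which (5) can be met.

*Step 3: bounding the operator norm.* Let $X$ and $Z$ have the retained $x_i$ and $z_i$ as columns. By (5), $X^\top(X+Z)$ is diagonal with entries $O(\ell)$. Hence $\|Xy\|^2\le O(\ell)\|y\|^2+\|Xy\|\|Zy\|$, so
$$\|Xy\|\le O(\sqrt\ell)\|y\|+\|Zy\|. \tag{6}$$

Put $G=(I+Z^\top Z)^{-1}$ and $L=I-G$. The singular value decomposition of $Z$ gives
$$0\preceq L\preceq I,\qquad \|ZG\|\le\tfrac12,\qquad \|Le_a\|^2\le L_{aa}\le\ell^{-2},\qquad \|ZLe_a\|\le\ell^{-1}.$$
Place each retained index in a set $S$ independently with probability $1/12$. Apply (F4) to $\sum_{a\in S}L^{1/2}e_ae_a^\top L^{1/2}$, whose norm is $\|L_{SS}\|$. It gives $\|L_{SS}\|\le1/2$ except with probability $m(e/6)^{\ell^2/2}$. With probability $1-o(1)$ we also have $|S|\ge M/48\ge k/\ell^{10}$. The algorithm rejects the candidate if $|S|<k/\ell^{10}$.

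Now $\|G_{SS}^{-1}\|\le2$. Let $G_{\cdot S}$ consist of the columns of $G$ indexed by $S$, and define
$$Y=G_{\cdot S}G_{SS}^{-1},\qquad B=XY .$$
The candidate is $\zeta\mapsto o+B\zeta$ on $\mathbb R^S$. The rows of $Y$ indexed by $S$ form the identity, $\|Y\|\le2$ and $\|ZY\|\le1$. By (6), $\|B\|=O(\sqrt\ell)$.

For $a\in S$, put $\omega_a=G_{SS}^{-1}L_{SS}e_a$, so $\|\omega_a\|\le2/\ell$. Then
$$y^{(a)}:=Ye_a-e_a=-Le_a+G_{\cdot S}\,\omega_a$$
satisfies $\|y^{(a)}\|\le3/\ell$ and $\|Zy^{(a)}\|\le2/\ell$. By (6), $\|Xy^{(a)}\|=O(\ell^{-1/2})$.

*Step 4: the candidate is a frame.* Its normals are $c_j=B^\top h_j/(R-\langle h_j,o\rangle)$, so $\|c_j\|=O(1)\le\ell$.

Fix $a\in S$. Every $x_i$ with $i\ne a$ lies in $W\ominus D_a$, and so does $z_a$. Thus
$$\langle h_{J_a},B\zeta\rangle=\zeta_a\langle h_{J_a},p_a\rangle=\zeta_a\,(R-\langle h_{J_a},o\rangle),$$
that is, $c_{J_a}=e_a$. If $\zeta_a=0$ and $\|\zeta\|\le1/\ell$, then
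$$B(e_a+\zeta)=p_a+\big(-z_a+Xy^{(a)}+B\zeta\big).$$
The vector in parentheses lies in $W\ominus D_a$ and has norm $O(\ell^{-1/2})\le1/8$. By item 4 of Lemma 2, $e_a+\zeta$ satisfies all inequalities. This is the second condition in (2).

The overall probability of success is at least $1/2-o(1)$. Each of the $T$ stages takes $O(\ell)$ rounds and polynomial work. ∎

## B Properties of Algorithm 2

**Proof of Proposition 2.** Put $\theta=\ell^{-3}$ and $\rho=\theta^2/(10m^{1/3})$. Include each coordinate in $A$ independently with probability $\rho$. Since $\rho q\ge\ell^2/10$, we have $|A|\ge\rho q/2$ with probability $1-o(1)$.

*Chains.* Call coordinate $a$ *heavy* in a vector $v$ if $|v_a|>\theta\|v\|$. A *chain* of row $j$ is a sequence of distinct coordinates, each heavy in the vector obtained from $c_j$ by setting the preceding ones to zero. Setting the whole chain to zero leaves its *tail*. A row has at most $\theta^{-2r}$ chains of length $r$.

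The probability that $A$ contains a chain of length three is at most $m\rho^3\theta^{-6}=10^{-3}$. Assume it contains none. For each $j$, choose a longest chain $A_j$ contained in $A$, possibly empty, and let $c_j'$ be its tail. By maximality, no coordinate of $A$ is heavy in $c_j'$.

For a fixed $v\ne0$, sum $v_a^2/(\theta^2\|v\|^2)$ over the coordinates $a\in A$ that are not heavy in $v$. This is a sum of independent variables in $[0,1]$ with total mean at most $\rho/\theta^2\le1$. Its exponential moment is at most $\exp(e-1)$, so it exceeds $3\ell$ with probability at most $6m^{-3}$. Take a union bound over the tails of all chains of length at most one. With probability $1-o(1)$,
$$\sum_{a\in A}(c'_{ja})^2\le3\ell\theta^2\|c_j'\|^2\quad\text{whenever }|A_j|\le1. \tag{7}$$

*Exact cancellation.* For a coordinate set $C$, let $V(C)$ be spanned by the $e_b$ with $b\in C$ and by all rows $c_j$ that have a chain of length two in $C$. Put $\varepsilon_a=\|\Pi_{V(A\setminus\{a\})}e_a\|^2$. This is independent of whether $a\in A$. Therefore
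$$\mathbb E\sum_{a\in A}\varepsilon_a=\frac\rho{1-\rho}\,\mathbb E\sum_{a\notin A}\|\Pi_{V(A)}e_a\|^2=\frac\rho{1-\rho}\,\mathbb E\big[\dim V(A)-|A|\big].$$
The last expectation is at most $m\rho^2\theta^{-4}$, so the whole expression is at most $2\cdot10^{-3}\theta^2$. Except with probability $0.004$, we have $\sum_{a\in A}\varepsilon_a\le\theta^2/2$.

Define
$$v_a=\frac{e_a-\Pi_{V(A\setminus\{a\})}e_a}{1-\varepsilon_a}=e_a+r_a .$$
Each $r_a$ vanishes on the coordinates in $A$, and $\|r_a\|^2=\varepsilon_a/(1-\varepsilon_a)$. Hence $\zeta_a=y_a$ on $A$, and
$$\sum_{a\in A}\|r_a\|^2\le\theta^2. \tag{8}$$

*Rows with $A_j=\{a,b\}$.* For any other $a'\in A$ we have $c_j\in V(A\setminus\{a'\})$, so $\langle c_j,v_{a'}\rangle=0$. The inequality thus involves only $y_a$ and $y_b$.

The points $v_a\pm\beta v_b$ differ from $e_a$ by a vector orthogonal to $e_a$ of norm at most $\theta+2\beta\le1/\ell$. The points $-\beta v_a\pm\beta v_b$ have norm at most $1/\ell$. All four satisfy the inequality by (2). Convexity and the symmetry between $a$ and $b$ show that it is a pair inequality.

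*Rows with $|A_j|\le1$.* Put $\kappa_j=(\langle c_j',v_b\rangle)_{b\in A}$. By (7) and (8),
$$3\sqrt\ell\,\|\kappa_j\|\le3\sqrt\ell\,(\sqrt{3\ell}+1)\,\theta\,\|c_j'\|\le\frac{\|c_j'\|}{2\ell}.$$
If $A_j$ is empty, the slack is $1-\langle\kappa_j,y\rangle$, and $1\ge\|c_j'\|/\ell$. If $A_j=\{a\}$, the slack is $1-c_{ja}y_a-\langle\kappa_j,y\rangle$. By (2), the bound $1-c_{ja}y_a\ge\|c_j'\|/(2\ell)$ holds at $y_a=1$ and at $y_a=-\beta$, hence between them. In both cases the second alternative holds.

Chains of length at most three can be enumerated in $O(1)$ rounds, and all the $v_a$ can be computed simultaneously. ∎

**Proof of Proposition 3.** There are $O(\ell)$ values of $\Delta$, each used for $O(\ell^2)$ rounds.

*Feasibility.* The function $\psi_{ab}$ is concave, takes values in $[\beta,1]$, and equals $1$ on $[-\beta,\beta]$. It is therefore nonincreasing. A point $(s,t)\in[-\beta,1]^2$ satisfies the pair inequalities on $\{a,b\}$ exactly when $t\le\psi_{ab}(s)$. So $a$ and $b$ conflict exactly when $\psi_{ab}(\bar y_a)<\bar y_b$. Caps only decrease and stay in $[\beta,1]$, and hence the conflict graph only loses edges.

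If $a$ is fixed before $b$ receives its value, then $y_b\le\bar y_b\le\psi_{ab}(y_a)$. If they are fixed together, then $y_b\le\bar y_b\le\psi_{ab}(\bar y_a)\le\psi_{ab}(y_a)$. If neither is fixed, both are zero. All pair inequalities therefore hold.

*Concentration.* Reveal the values in the order in which they are fixed. Given the past and the marks, each has mean zero and absolute value at most one. Each coordinate is fixed at most once. Iterating Hoeffding's lemma gives $\mathbb Ee^{t\langle\kappa,y\rangle}\le e^{t^2\|\kappa\|^2/2}$, which implies the stated tail bound.

*Degrees halve.* Suppose the conflict graph has maximum degree at most $\Delta$, where $\Delta\ge1$, and that $b$ has degree above $\Delta/2$. Let $C$ consist of the $\lfloor\Delta/2\rfloor+1$ neighbours $a$ of $b$ with the smallest values of $\psi_{ab}(\bar y_a)$. If some $a\in C$ is fixed at its cap, the new cap of $b$ is at most $\psi_{ab}(\bar y_a)$. Then only members of $C\setminus\{a\}$ can remain neighbours of $b$, so its degree falls to at most $\Delta/2$.

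Some member of $C$ is marked with probability at least $1-e^{-1/4}>1/5$. Condition on the first marked member in a fixed order. It has no marked neighbour with probability at least $1/2$, and it then takes its cap with probability at least $\beta/2$.

So in each repetition, with probability at least $\beta/20$, the variable $b$ is fixed or its degree falls to at most $\Delta/2$. The probability that this never happens during the repetitions for this $\Delta$ is at most $m^{-3}$. By a union bound, with probability $1-o(1)$ no conflicts remain after $\Delta=1$. In that case all remaining variables are fixed at $\Delta=1/2$.

*Tight inequalities.* Each fixed variable takes its cap with conditional probability at least $\beta/2$. The expected number that do so is thus at least $\beta|A|/3$. This number is at most $|A|$, so it is at least $\beta|A|/6$ with probability at least $\beta/6$.

Suppose $b$ takes its cap. If the cap is $1$, the bound $y_b\le1$ is tight. Otherwise $y_b=\psi_{ab}(y_a)<1$ for an earlier variable $a$, and some pair inequality on $\{a,b\}$ with a nonzero coefficient of $y_b$ is tight. Ordered by the time of fixing, these inequalities form a triangular system with nonzero diagonal. They are linearly independent. ∎

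## C The sampling step

**Proof of Lemma 3.** Work in the span of the $u_i$. Let $t_i$ be the reciprocals of independent uniform variables on $(0,1]$, and put
$$\Gamma=\sum_it_i^2u_iu_i^\top,\qquad s_i=(u_i^\top\Gamma^{-1}u_i)^{1/2},\qquad s=\sum_is_i .$$

*An upper bound on $s$.* Condition on all variables except $t_i$. Then
$$s_i^{-2}=\min\{y^\top\Gamma y:\langle u_i,y\rangle=1\}=t_i^2+b$$
for some $b\ge0$ that does not depend on $t_i$. With $h=(1+b)^{-1/2}$ we have $s_i\le h$. With probability $h$ we have $t_i\ge1/h$, and then $t_i^2s_i^2\ge1/2$. Thus $\mathbb Es_i\le2\mathbb E[t_i^2s_i^2]$. Since $\sum_it_i^2s_i^2\le d$, we get $s\le16d$ with probability at least $7/8$.

*A lower bound in every direction.* Let $\|y\|_*=\sum_i|\langle u_i,y\rangle|$. Fix $y$ with $\|y\|_*=1$ and put $a_i=|\langle u_i,y\rangle|$. Then
$$\mathbb P(y^\top\Gamma y>r^2)\le\sum_i\mathbb P(t_ia_i>r)+r^{-2}\sum_i\mathbb E\big[t_i^2a_i^2\,\mathbf 1_{t_ia_i\le r}\big]\le2/r .$$
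By Auerbach's lemma there is a basis of $\|\cdot\|_*$-unit vectors in which every $y$ has coefficients of absolute value at most $\|y\|_*$. Apply the last bound to this basis with $r=16d$. With probability at least $7/8$,
$$(y^\top\Gamma y)^{1/2}\le16d^2\|y\|_*\quad\text{for all }y.$$

*Sampling.* Assume both events, and for the analysis use coordinates in which $\Gamma=I$. Let $\xi$ equal $u_i/s_i$ with probability $s_i/s$. Then
$$\|\xi\|=1,\qquad \mathbb E\xi=\frac1s\sum_iu_i,\qquad \mathbb E|\langle\xi,y\rangle|\ge\frac{\|y\|}{256d^3}.$$
Hence $\mathbb E\xi\xi^\top\succeq\eta I$ with $\eta=(256d^3)^{-2}$.

Draw $Q=32/\eta^2=O(d^{12})$ independent copies $\xi_l$. Let $\bar\xi$ be their mean and $C=Q^{-1}\sum_l\xi_l\xi_l^\top$. Both $\|\bar\xi-\mathbb E\xi\|$ and $\|C-\mathbb E\xi\xi^\top\|_F$ have second moment at most $1/Q$. Each is therefore at most $\eta/2$ with probability at least $7/8$. In that case $C\succeq\eta I/2$, and the numbers
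$$w_l=\frac1Q\Big(1+\xi_l^\top C^{-1}(\mathbb E\xi-\bar\xi)\Big)$$
are nonnegative and satisfy $\sum_lw_l\xi_l=\mathbb E\xi$. Multiplying by $s$ and collecting terms gives $\alpha$.

The formula for $w_l$ does not depend on the choice of coordinates. A trial succeeds with probability at least $1/2$ and its result can be checked, so we repeat until success. Each trial takes $O(1)$ rounds and $O(Kd^2+Q\log K)+d^{O(1)}=O(Kd^2)+d^{O(1)}$ work. It inverts only matrices of size at most $d$, so its depth is $O(\log K+\log^2d)$. ∎
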